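\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{pacbound}{PAC-Bound}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\oob}{\mathrm{oob}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Cbound}{$\mathcal{C}$-bound}

\title{Out-of-Bag Risk Bounds for the Majority Vote:\\ The Price of Learning Voters and Weights on the Same Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study majority votes whose voters are trained by an arbitrary algorithm on subsamples of a training set, and whose weights are then learned on that same set. We determine how far the out-of-bag risk of such a vote can be from its true risk. Suppose that each voter sees half of the $m$ examples, and that the posterior keeps the subsamples uniform and has Kullback-Leibler divergence at most $K$ from the prior. For Lipschitz losses, the worst-case gap has exact order $(K/m)^{1/4}$. For the zero-one risk of votes whose margin is not concentrated near zero, it has exact order $(K/m)^{1/5}$. Both rates are polynomially slower than on held-out data, and the classical margin bound is false for out-of-bag margins. For losses with a Lipschitz derivative, however, the held-out rate $(K/m)^{1/2}$ is recovered up to logarithmic factors, and no smaller H\"older exponent suffices. The upper bounds come from a single PAC-Bayesian theorem and assume nothing about the algorithm that trains the voters. The lower bounds already hold for aligned posteriors. Finally, we show that the \Cbound{} and the MinCq algorithm extend to bagged voters at the faster rate.
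\end{abstract}

\section{Previous Work}

This paper builds on the aligned posteriors and sample-compressed voters of \citet[Sections 6 and 7]{germain15}. The proofs borrow several other ideas. Replacing a vote by a random committee is due to \citet{schapire98} and \citet{langford01}, and chaining PAC-Bayesian bounds to \citet{audibert07}. Nested blocks of examples were used by \citet{bousquet20} to analyze stable algorithms. \citet{soloff24} proved that bagging makes every bounded algorithm stable under the removal of one example. Our lower bounds start from the failure of leave-one-out for the rule that predicts the most frequent label \citep{kohavi95}.

\section{Introduction}

A weighted majority vote is often built in two steps: one trains the voters, and then one learns their weights. Giving each step its own examples makes the analysis easy, but takes data away from both. It is therefore common to use every example twice, as in stacking \citep{wolpert92,breiman96b} and in weighted versions of bagging \citep{breiman96a}. What does this second use cost?

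\citet{germain15} approach the question through sample compression. Each voter is built from $\lambda$ of the $m$ training examples, and they bound the first two moments of the margin. These two moments bound the risk through their \Cbound. When the posterior is aligned on the prior, no Kullback-Leibler term is needed. The bounds do contain a term of order $\sqrt{\lambda/m}$, however, and so does the later bound of \citet{foster19} for bagging with bounded weights. Neither tends to zero when each voter sees a fixed fraction of the data.

In that regime, the natural estimate is the \emph{out-of-bag} risk, in which each example is scored only by the voters that did not see it. PAC-Bayesian theory controls it for one voter at a time \citep{laviolette07,lorenzen19} and for pairs of voters \citep{masegosa20,wu21}. The resulting certificates converge to surrogates of the risk. The argument does not pass to the full vote, since the set of examples unseen by $k$ voters shrinks exponentially with $k$. Bounds that treat the full vote, through its margins \citep{langford01,biggs22} or through random weights \citep{zantedeschi21,bastian26}, are evaluated on examples that are independent of the voters. The oracle inequality for the Super Learner \citep{vanderlaan07} also relies on this independence, within each fold.

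We give upper and lower bounds on the gap between the out-of-bag risk and the true risk of the full vote. Table~\ref{tab} summarizes them. For fixed voters, the contraction principle gives all Lipschitz losses the same rate \citep{kakade08}. For voters trained on the sample, the rate depends on the smoothness of the loss, and two derivatives are needed to recover the square root. To our knowledge, this separation has not been observed before. It gives a statistical reason to weight bagged voters with moments or smooth losses.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Loss & Fixed voters & Voters trained on half-samples\\
\midrule
Zero-one, margin not concentrated near $0$ & $\widetilde O\big((K/m)^{1/3}\big)$ & $\Theta\big((K/m)^{1/5}\big)$\\
Lipschitz & $O\big((K/m)^{1/2}\big)$ & $\Theta\big((K/m)^{1/4}\big)$\\
H\"older of order $s\in(1,2)$ & $O\big((K/m)^{1/2}\big)$ & $\widetilde\Theta\big((K/m)^{s/4}\big)$\\
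Lipschitz derivative & $O\big((K/m)^{1/2}\big)$ & $\widetilde\Theta\big((K/m)^{1/2}\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case gap at constant confidence, over balanced posteriors (Definition~\ref{def:balanced}) with $\KL(Q\|P)\le K$, where $K\ge1$. A tilde hides powers of $\ln m$.}
\label{tab}
\end{table}

Section~\ref{sec:theory} develops our main tool. We condition the posterior on not having seen a random block of examples. A large block gives a large test set but perturbs the vote, and a small block does the opposite. Section~\ref{sec:upper} obtains the upper bounds by passing gradually from large blocks to small ones. Section~\ref{sec:lower} gives one construction that attains all the rates. Section~\ref{sec:mincq} returns to the \Cbound{} and MinCq, and treats finite ensembles.

\section{Basic Definitions}

An example is a pair $z=(x,y)\in\mathcal X\times\{-1,1\}$, and $S=(z_1,\dots,z_m)$ is drawn i.i.d.\ from $D$. All functions are measurable. The letters $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

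Fix a bag size $\lambda$ such that $n=m-\lambda\ge2$. A voter is named by a pair $(O,\omega)$. The \emph{out-of-bag set} $O$ is a subset of $[m]$ of size $n$, and the \emph{message} $\omega$ belongs to a finite set. An arbitrary \emph{reconstruction function} $\Rcal$ maps the examples outside $O$ and the message to a function $\mathcal X\to[-1,1]$. The margin of this voter is
\[
F_{O,\omega}(z)=y\cdot\Rcal(S_{[m]\setminus O},\omega)(x).
\]
The message may specify an algorithm, its hyperparameters, a random seed, or multiplicities for the examples. Under the \emph{prior} $P$, the set $O$ is uniform, and $\omega$ is independent of $O$ with a fixed law of full support. A \emph{posterior} $Q$ is any distribution on the pairs $(O,\omega)$. It may depend on all of $S$.

\begin{definition}
Let $Q^j$ be $Q$ conditioned on $j\in O$. The \emph{margin} and the \emph{out-of-bag margin} of the vote are
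\[
M_Q(z)=\E_Q\,F_{O,\omega}(z),\qquad \widehat M_Q(j)=\E_{Q^j}\,F_{O,\omega}(z_j).
\]
Let $J$ be a random index with $\Pr(J=j)=Q(j\in O)/n$. For a loss $\phi:\mathbb R\to\mathbb R$, the \emph{true risk} and the \emph{out-of-bag risk} are
\[
R_D^\phi(Q)=\E_{z\sim D}\,\phi(M_Q(z)),\qquad R_\oob^\phi(Q)=\E_J\,\phi(\widehat M_Q(J)).
\]
For $\phi(u)=\one\{u\le0\}$, these are the risks $R_D(B_Q)$ and $R_\oob(B_Q)$ of the majority vote $B_Q$.
\end{definition}

Let $\Lcal_1$ be the set of $1$-Lipschitz losses. For $1<s\le2$, let $\Lcal_s$ contain the differentiable $\phi\in\Lcal_1$ with $|\phi'(u)-\phi'(v)|\le|u-v|^{s-1}$ for all $u,v$.

\begin{definition}\label{def:balanced}
A posterior is \emph{balanced} if $O$ is uniform under it. The voters are \emph{self-complemented} if there is a prior-preserving involution $\omega\mapsto\bar\omega$ with $\Rcal(\cdot,\bar\omega)=-\Rcal(\cdot,\omega)$. In that case, $Q$ is \emph{aligned} if $Q(O,\omega)+Q(O,\bar\omega)=2P(O,\omega)$ for all $(O,\omega)$.
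\end{definition}

For a balanced posterior, $J$ is uniform on $[m]$. An aligned posterior is balanced and has $\KL(Q\|P)\le\ln2$. The aligned votes are exactly those of the form $\E_P[wF]$ with weights $|w(O,\omega)|\le1$: draw a voter from $P$ and complement it with probability $(1-w)/2$.

Our upper bounds hold for all posteriors. Write $Q_O$ for the law of $O$ under $Q$. Given a confidence parameter $\delta\in(0,1]$, set
\begin{equation}\label{eq:eta}
\Lambda=1+\max\Big\{\KL(Q_O\|P_O),\ \max_j\KL(Q^j_O\|P^j_O)\Big\},
\qquad
\eta=\frac{\Lambda}{n}\Big[\KL(Q\|P)+\ln\frac{e\Lambda}{\delta}\Big],
\end{equation}
where $j$ ranges over the indices with $Q(j\in O)>0$. Note that $\Lambda\le\eta n$. For a balanced posterior, $\Lambda=1$ and $\eta$ is the usual PAC-Bayesian complexity for $n$ examples.

\section{PAC-Bayesian Theory for Reserved Blocks of Examples}\label{sec:theory}

\subsection{Reserving a Block}

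Let $\ell=\lceil\log_2n\rceil$ and $b_i=\lceil n2^{-i}\rceil$ for $0\le i\le\ell$. Then $b_0=n$, $b_\ell=1$, and $n2^{-i}\le b_i\le2n2^{-i}$. For fixed $S$ and $Q$, consider the following experiment.
\begin{enumerate}
\item Draw $(O,\omega)\sim Q$ and a uniformly random ordering $J_1,\dots,J_n$ of $O$. The block of \emph{level} $i$ is $A_i=\{J_1,\dots,J_{b_i}\}$. Let $Q_i$ be $Q$ conditioned on its out-of-bag set containing $A_i$. This is the conditional law of $(O,\omega)$ given $J_1,\dots,J_{b_i}$.
\item Given the ordering, draw an i.i.d.\ sequence of voters from $Q_i$, independently for each level $i$.
\item Choose an example $z$. In the \emph{true mode}, $z\sim D$ is independent of the rest. In the \emph{out-of-bag mode}, $z=z_{J_1}$.
\end{enumerate}
We write $\E_D$ and $\E_\oob$ for expectations in the two modes, and plain $\E$ for statements valid in both. In the true mode, let $M=M_Q(z)$ and let $\Gcal$ be the $\sigma$-field generated by $z$. In the out-of-bag mode, let $M=\widehat M_Q(J_1)$ and let $\Gcal$ be generated by $J_1$. For a random variable $\Psi$ of the experiment, put
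\[
\Gamma(\Psi)=\E_D\Psi-\E_\oob\Psi,\qquad V(\Psi)=\E_D\Psi^2+\E_\oob\Psi^2.
\]
Since $J_1$ has the law of $J$, the gap that we want to bound is $\Gamma(\phi(M))=R_D^\phi(Q)-R_\oob^\phi(Q)$.

Let $M_i=M_{Q_i}(z)$, and let $X_{i,k}$ be the mean margin on $z$ of the first $k$ voters of level $i$. In both modes,
\[
M=\E[F_{O,\omega}(z)\mid\Gcal],\qquad M_i=\E[F_{O,\omega}(z)\mid\Gcal,J_1,\dots,J_{b_i}],
\]
so $M,M_\ell,M_{\ell-1},\dots,M_0$ is a martingale. Reserving a block may discard all but an exponentially small fraction of the voters. The next lemma shows that it nevertheless changes the vote little.

\begin{lemma}\label{lem:stable}
In both modes, $\E[(M_i-M)^2\mid\Gcal]\le4\Lambda2^{-i}$ for $0\le i\le\ell$.
\end{lemma}

\begin{proof}
Consider the true mode and fix $z$. Write $b=b_i$ and $\mathbf J=(J_1,\dots,J_b)$. Given $(O,\omega)$, draw a sign $\xi$ with mean $F_{O,\omega}(z)$, independently of the ordering. Pinsker's inequality gives $\E(M_i-M)^2\le2I(\xi;\mathbf J)$, where $I$ is the mutual information. Given $\xi$, the ordering of $O$ is still uniform. Lemma~\ref{lem:han} of the appendix therefore gives
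\begin{align*}
I(\xi;\mathbf J)&\le\E_\xi\,\KL\big(\mathrm{law}(\mathbf J\mid\xi)\,\|\,\mathrm{uniform}\big)
\le\frac bn\,\E_\xi\,\KL\big(\mathrm{law}(O\mid\xi)\,\|\,P_O\big)\\
&=\frac bn\big[\KL(Q_O\|P_O)+I(\xi;O)\big]\le\frac bn\Lambda,
\end{align*}
because $I(\xi;O)\le\ln2$. It remains to use $b/n\le2\cdot2^{-i}$.

In the out-of-bag mode, fix $J_1=j$. Apply the same argument to $Q^j$ and to the subset $O\setminus\{j\}$ of $[m]\setminus\{j\}$. The factor $b/n$ becomes $(b-1)/(n-1)$, which is no larger.
\end{proof}

\subsection{A General PAC-Bayesian Theorem for Tuples of Voters}

A \emph{test of type $(i,k)$}, for $0\le i\le\ell$ and $k\ge1$, is a bounded function of the margins on $z$ of the first $k$ voters of level $i$ and, if $i\ge1$, of the first $k$ voters of level $i-1$. The function must be fixed before observing $S$. None of these voters has seen the block $A_i$.

\begin{theorem}\label{thm:general}
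For any $D$, $\Rcal$ and $P$, any choice of one test $\Psi_{i,k}$ of each type, and any $\delta\in(0,1]$, the following holds with probability at least $1-\delta$ over $S$. For all posteriors $Q$ and all $(i,k)$,
\[
\Gamma(\Psi_{i,k})^2\ \le\ 8\,V(\Psi_{i,k})\,\frac{2^i(3k\kappa+i)}{n},
\qquad\text{where }\ \kappa=\KL(Q\|P)+\ln\frac e\delta.
\]
\end{theorem}

\begin{proof}
Fix $(i,k)$. Let $h$ consist of $A_i$, $A_{i-1}$ and the names of the voters used by the test, omitting level $i-1$ when $i=0$. Let $\mathbf Q$ be the law of $h$, and let $\mathbf P$ be its law when the experiment is run with $P$ in place of $Q$. The law $\mathbf P$ does not depend on $S$. By data processing, the blocks contribute at most $\KL(Q\|P)$ to $\KL(\mathbf Q\|\mathbf P)$. By the chain rule, a voter of level $i$ contributes $\E\,\KL(Q_i\|P_i)\le\KL(Q\|P)$, and likewise for level $i-1$. Hence
\[
\KL(\mathbf Q\|\mathbf P)\le(2k+1)\,\KL(Q\|P).
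\]

For fixed $h$, the test is a function $\Psi_h(z)$ that depends on $S$ only through the examples outside $A_i$. Define
\[
g_h=\E_{z\sim D}\Psi_h(z)-\frac1{b_i}\sum_{j\in A_i}\Psi_h(z_j),
\qquad
v_h=\E_{z\sim D}\Psi_h(z)^2+\frac1{b_i}\sum_{j\in A_i}\Psi_h(z_j)^2.
\]
Conditioning on the examples outside $A_i$, Lemma~\ref{lem:selfnorm} of the appendix gives $\E_S\exp(b_ig_h^2/(8v_h))\le\sqrt2$. Average this over $h\sim\mathbf P$, and apply Markov's inequality and the change of measure inequality (Lemma~\ref{lem:change}). With probability at least $1-\delta2^{-i-k-1}$, all $Q$ satisfy
\[
\frac{b_i}8\,\E_{h\sim\mathbf Q}\frac{g_h^2}{v_h}
\le(2k+1)\,\KL(Q\|P)+\ln\frac{2^{i+k+3/2}}{\delta}\le3k\kappa+i.
\]
Given $h$, the index $J_1$ is uniform on $A_i$. Thus $\E_{\mathbf Q}\,g_h=\Gamma(\Psi_{i,k})$ and $\E_{\mathbf Q}\,v_h=V(\Psi_{i,k})$. By the Cauchy--Schwarz inequality, $(\E_{\mathbf Q}\,g_h)^2\le\E_{\mathbf Q}\,v_h\cdot\E_{\mathbf Q}(g_h^2/v_h)$. We conclude with $b_i\ge n2^{-i}$ and a union bound over $(i,k)$.
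\end{proof}

\subsection{Halving the Block and Doubling the Committee}

The variable $X_{i,k}$ differs from $M$ because of the reserved block and because of the finite committee. We now make these two errors comparable. Let $q=\lceil\log_2\Lambda\rceil$, and put $Y_r=X_{r+q,\,2^r}$ for $0\le r\le\ell-q$.

\begin{corollary}\label{cor:diagonal}
In both modes,
\begin{equation}\label{eq:noise}
\E[(Y_r-M)^2\mid\Gcal]\le5\cdot2^{-r}.
\end{equation}
On the event of Theorem~\ref{thm:general}, the test $\Psi$ of type $(r+q,2^r)$ satisfies
\begin{equation}\label{eq:diagonal}
|\Gamma(\Psi)|\le10\cdot2^r\sqrt{\eta\,V(\Psi)}.
\end{equation}
\end{corollary}

\begin{proof}
Let $i=r+q$ and $k=2^r$. Given $z$ and the ordering, $Y_r$ has mean $M_i$ and variance at most $1/k$. With Lemma~\ref{lem:stable}, this gives \eqref{eq:noise}. For \eqref{eq:diagonal}, insert $2^i\le2\Lambda k$ and $i\le3k(\kappa+\ln\Lambda)$ into Theorem~\ref{thm:general}.
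\end{proof}

Given a loss $\phi$, its \emph{chain tests} are $\phi(X_{i,1})$ for $k=1$, and $\phi(X_{i,k})-\phi(X_{i-1,k/2})$ for $i\ge1$ and even $k$. Tests that we do not specify are zero. For $R+q\le\ell$, we have
\begin{equation}\label{eq:chain}
\Gamma(\phi(M))=\Gamma(\phi(Y_0))+\sum_{r=1}^R\Gamma\big(\phi(Y_r)-\phi(Y_{r-1})\big)+\Gamma\big(\phi(M)-\phi(Y_R)\big),
\end{equation}
and \eqref{eq:diagonal} applies to every term on the right except the last.

\section{Out-of-Bag Bounds on the Risk of the Majority Vote}\label{sec:upper}

The bounds of this section hold for any $D$, $\Rcal$, $P$ and $\delta\in(0,1]$, with $\eta$ given by Equation~\eqref{eq:eta}.

\subsection{A Bound for Lipschitz Losses}

\begin{pacbound}\label{pb:lip}
Let $\phi\in\Lcal_1$. With probability at least $1-\delta$, all posteriors $Q$ satisfy
\[
\big|R_D^\phi(Q)-R_\oob^\phi(Q)\big|\le C\,\eta^{1/4}.
\]
\end{pacbound}

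\begin{proof}
We may assume that $\phi(0)=0$. Since the gap is at most $2$, we may also assume that $\eta\le1/4$. Take $R=\lfloor\log_2\eta^{-1/2}\rfloor$. Then $2^{R+q}\le2\Lambda/\sqrt\eta\le2n\sqrt\eta\le n$, so \eqref{eq:chain} applies. Its first term is $O(\sqrt\eta)$. By \eqref{eq:noise}, $V(\phi(Y_r)-\phi(Y_{r-1}))\lesssim2^{-r}$, so the $r$th increment is $O(2^{r/2}\sqrt\eta)$. The last term is $O(2^{-R/2})$, again by \eqref{eq:noise}. The total is $O(2^{R/2}\sqrt\eta+2^{-R/2})=O(\eta^{1/4})$.
\end{proof}

\subsection{A Bound for the Zero-One Loss}

With self-complemented voters, mixing $Q$ with $P$ makes $\KL(Q\|P)$ arbitrarily small without changing $B_Q$. A bound for the zero-one loss must therefore account for margins close to zero. We measure their mass by
\[
W_\gamma(u)=\frac{\gamma^2}{\gamma^2+u^2},\qquad
\rho_D(\gamma)=R_D^{W_\gamma}(Q),\qquad
\rho_\oob(\gamma)=R_\oob^{W_\gamma}(Q).
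\]
If $M_Q(z)$ has a density bounded by $A$, then $\rho_D(\gamma)\le\pi A\gamma$.

\begin{pacbound}\label{pb:zero}
With probability at least $1-\delta$, all posteriors $Q$ and all $\gamma\in(0,1]$ satisfy
\[
\big|R_D(B_Q)-R_\oob(B_Q)\big|\le C\Big[\min\{\rho_D(\gamma),\rho_\oob(\gamma)\}+\frac{\eta}{\gamma^4}+\sqrt\eta\Big].
\]
\end{pacbound}

\begin{proof}
We use Theorem~\ref{thm:general} twice, each time with $\delta/2$, which at most doubles $\eta$. We may assume that $\eta\le\gamma^4/2$. Take $R=\lfloor\log_2\gamma^{-2}\rfloor$, so that $\gamma^2\le2^{-R}<2\gamma^2$ and $2^{R+q}\le2\eta n/\gamma^2\le n$. Write $\rho=\rho_D(\gamma)+\rho_\oob(\gamma)$.

First use the chain tests of $\phi(u)=\one\{u\le0\}$. If $\phi(Y_r)\ne\phi(M)$, then $|Y_r-M|\ge|M|$. For $r\le R$, Equation~\eqref{eq:noise} thus gives
\[
\Pr\big(\phi(Y_r)\ne\phi(M)\mid\Gcal\big)\le\min\{1,\,5\cdot2^{-r}/M^2\}\le20\cdot2^{R-r}\,W_\gamma(M).
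\]
The $r$th increment in \eqref{eq:chain} therefore has $V\lesssim2^{R-r}\rho$, and contributes $O(2^{(R+r)/2}\sqrt{\eta\rho})$. The first term is $O(\sqrt\eta)$ and the last is $O(\rho)$. Summing,
\begin{equation}\label{eq:both}
|\Gamma(\phi(M))|\lesssim\sqrt\eta+\gamma^{-2}\sqrt{\eta\rho}+\rho\lesssim\sqrt\eta+\eta/\gamma^4+\rho.
\end{equation}

Next we compare $\rho_D$ and $\rho_\oob$, using the tests $W_{1/\sqrt k}(X_{i,k})$. Let $t=2^{-R/2}$, so that $W_\gamma\le W_t\le2W_\gamma$. The inequality $1+(u+v)^2\le2(1+u^2)(1+v^2)$ gives
\begin{equation}\label{eq:peetre}
W_t(u)\le2\,W_t(v)\big(1+(u-v)^2/t^2\big)\qquad\text{for all }u,v.
\end{equation}
Apply this in both directions, together with \eqref{eq:noise} and, for the lower bound, Jensen's inequality. We obtain
\[
W_t(M)/12\le\E[W_t(Y_R)\mid\Gcal]\le12\,W_t(M).
\]
Let $\alpha$ and $\beta$ be the expectations of $W_t(Y_R)$ in the two modes. Since $W_t^2\le W_t$, Equation~\eqref{eq:diagonal} gives
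\[
|\alpha-\beta|\le C\gamma^{-2}\sqrt{\eta(\alpha+\beta)}\le(\alpha+\beta)/2+C^2\eta/(2\gamma^4).
\]
Hence $\max\{\alpha,\beta\}\le3\min\{\alpha,\beta\}+C^2\eta/\gamma^4$. It follows that $\rho\lesssim\min\{\rho_D(\gamma),\rho_\oob(\gamma)\}+\eta/\gamma^4$, which we insert into \eqref{eq:both}.
\end{proof}

With $\rho_\oob$, PAC-Bound~\ref{pb:zero} depends only on the training set, and its leading term is the out-of-bag error with coefficient one. If $\eta\lesssim\theta^5$ and either mass is $O(\theta)$ at $\gamma=\theta$, the gap is $O(\theta)$. This is the rate $(K/m)^{1/5}$ of Table~\ref{tab}.

\begin{remark}
For fixed voters ($\lambda=0$), we have $M_0=M$ and can take $Y_r=X_{0,2^r}$. The factor $2^r$ in \eqref{eq:diagonal} then becomes $2^{r/2}$. The same proof replaces $\eta/\gamma^4$ by $\eta\ln^2(e/\gamma)/\gamma^2$, which gives the exponent $1/3$ in Table~\ref{tab}.
\end{remark}

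\subsection{A Bound for Smooth Losses}

For a smooth loss, the first-order effect of enlarging the block vanishes by the martingale property. We estimate the second-order effect with committees. The estimate is thresholded, so that the noise of a small committee does not hide a small martingale increment.

\begin{pacbound}\label{pb:smooth}
Let $\phi\in\Lcal_2$. With probability at least $1-\delta$, all posteriors $Q$ satisfy
\[
\big|R_D^\phi(Q)-R_\oob^\phi(Q)\big|\le C\sqrt\eta\,(\ln n)^{5/2}.
\]
\end{pacbound}

\begin{proof}
Assume that $\phi(0)=0$, and let $\psi(a,u)=\phi(a+u)-\phi(a)-\phi'(a)u$. Since $\phi'$ is $1$-Lipschitz, we have $|\psi(a,u)|\le u^2/2$ and
\begin{equation}\label{eq:psi}
|\psi(a',u')-\psi(a,u)|\le|u|\big(2|a'-a|+|u'-u|\big)\qquad\text{whenever }|u'|\le|u|.
\end{equation}
Put $\Delta_i=M_{i-1}-M_i$. The martingale property gives
\begin{equation}\label{eq:smoothchain}
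\Gamma(\phi(M))=\Gamma\big(\phi(M)-\phi(M_\ell)\big)+\Gamma(\phi(M_0))-\sum_{i=1}^\ell\Gamma\big(\psi(M_i,\Delta_i)\big).
\end{equation}
By Lemma~\ref{lem:stable}, the first term is $O(\sqrt{\Lambda/n})=O(\sqrt\eta)$. Below, $k$ ranges over $1,2,4,\dots,2^\ell$.

For the second term, use the level $0$ tests $\phi(X_{0,1})$ and $\phi(X_{0,k})-\phi(X_{0,k/2})$. They have $V\lesssim1/k$, so each has $|\Gamma|\lesssim\sqrt\eta$ by Theorem~\ref{thm:general}. Moreover, $\E|X_{0,2^\ell}-M_0|\le n^{-1/2}$. Hence $|\Gamma(\phi(M_0))|\lesssim\ell\sqrt\eta$.

Now fix $i\ge1$. Let $\tau_k=2\sqrt{(\ln n)/k}$ and
\[
u_k=X_{i-1,k}-X_{i,k},\qquad
\tilde u_k=\sgn(u_k)\,(|u_k|-2\tau_k)_+,\qquad
G_k=\psi(X_{i,k},\tilde u_k).
\]
Since $2\tau_1>2$, we have $G_1=0$. By Hoeffding's inequality, outside an event of probability $4n^{-2}$, both $|X_{i,k}-M_i|$ and $|X_{i-1,k}-M_{i-1}|$ are at most $\tau_k$. In that case $|\tilde u_k|\le|\Delta_i|$ and $|\tilde u_k-\Delta_i|\le4\tau_k$, so \eqref{eq:psi} gives $|G_k-\psi(M_i,\Delta_i)|\le6\tau_k|\Delta_i|$. This difference is always at most $4$. By Lemma~\ref{lem:stable}, $\E\Delta_i^2\le\E(M_{i-1}-M)^2\le8\Lambda2^{-i}$. As $k$ and $2^i$ are at most $2n$, we obtain
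\begin{equation}\label{eq:Gk}
\E\big(G_k-\psi(M_i,\Delta_i)\big)^2\le36\tau_k^2\,\E\Delta_i^2+64n^{-2}\lesssim\frac{\Lambda\ln n}{2^ik}.
\end{equation}
For $k\ge2$, take $G_k-G_{k/2}$ as the test of type $(i,k)$. Theorem~\ref{thm:general} and \eqref{eq:Gk} give
\[
\Gamma(G_k-G_{k/2})^2\lesssim\frac{\Lambda\ln n}{2^ik}\cdot\frac{2^i(k\kappa+i)}n\le\eta\,(\ln n)\Big(1+\frac\ell k\Big).
\]
Sum the square roots over $k$, and use \eqref{eq:Gk} at $k=2^\ell$ for the remainder. This yields $|\Gamma(\psi(M_i,\Delta_i))|\lesssim\ell\sqrt{\eta\ln n}$. The result follows from \eqref{eq:smoothchain} and $\ell\lesssim\ln n$.
\end{proof}

\begin{corollary}\label{cor:holder}
Let $1<s\le2$, $\phi\in\Lcal_s$ and $\eta_0>0$. With probability at least $1-\delta$, all posteriors with $\eta\le\eta_0$ satisfy $|R_D^\phi(Q)-R_\oob^\phi(Q)|\le C(\eta_0\ln^5n)^{s/4}$.
\end{corollary}

\begin{proof}
Let $t=(\eta_0\ln^5n)^{1/4}$, which we may assume is at most $1$. Let $\phi_t(u)$ be the mean of $\phi$ on $[u-t,u+t]$. Then $|\phi_t-\phi|\le t^s$ and $t^{2-s}\phi_t\in\Lcal_2$. By PAC-Bound~\ref{pb:smooth}, the gap is at most $2t^s+Ct^{s-2}\cdot t^2$.
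\end{proof}

\section{Optimality of the Out-of-Bag Bounds}\label{sec:lower}

Throughout this section, $m$ is even and $\lambda=n=m/2$. The labels are pure noise. We choose the voters so that leaving an example out moves the vote slightly toward its label. A small change of the posterior then places the vote where the loss is most sensitive to this movement.

\subsection{A Family of Voters}

Let $x$ be uniform on a set $[d]$ of \emph{cells}, and let $y$ be an independent uniform sign. Put
\[
L=m/d,\qquad a=1/(20\sqrt L).
\]
We assume that $L_0\le L\le2\sqrt m$, where $L_0$ is a sufficiently large absolute constant. A message is a vector $(\sigma,\omega_1,\dots,\omega_d)$ of signs, uniform under the prior. The corresponding voter is
\[
x\ \mapsto\ \frac\sigma2\big(h_O(x)+\omega_x\big),
\qquad\text{where}\quad
h_O(x)=-\sin\Big(2a\sum_{j\notin O:\,x_j=x}y_j\Big).
\]
These voters are self-complemented under $\sigma\mapsto-\sigma$. Write $U_x=\E_P\,h_O(x)$ and $U^j=\E_{P^j}\,h_O(x_j)$.

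\begin{lemma}\label{lem:shift}
Let $K\ge1$ and $v\in[-1,1]^d$ with $\|v\|_2^2\le K/4$. There is a balanced posterior with $\KL(Q\|P)\le K$ such that
\[
M_Q(x,y)=\tfrac14\,y\,(U_x+v_x),\qquad \widehat M_Q(j)=\tfrac14\,y_j\,(U^j+v_{x_j}).
\]
If $K=1$, it can be chosen aligned.
\end{lemma}

\begin{proof}
Keep $O$ uniform and independent of the message. Let the signs be independent, with $\E\sigma=1/2$ and $\E\omega_x=v_x$. A sign of mean $u$ has divergence at most $u^2$ from a uniform sign, so $\KL(Q\|P)\le1/4+\|v\|_2^2\le K$.

For $K=1$, let $\omega$ be uniform on $\{-1,1\}^d$. The compact convex set $\{\E[w(\omega)\,\omega]:|w|\le1\}$ has support function $\xi\mapsto\E|\langle\xi,\omega\rangle|$. This is at least $\|\xi\|_2/\sqrt3$ by Khintchine's inequality, so the set contains $v$. Replacing the corresponding $w$ by its odd part, we also have $\E w=0$. Now give $\sigma$ the conditional mean $(1+w(\omega))/2$. The posterior is aligned and has the stated margins.
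\end{proof}

Let $N_x$ be the number of examples in cell $x$, let $T_x$ be the sum of their labels, and set
\[
c_x=-\sin(aT_x)\,(\cos a)^{N_x}.
\]

\begin{lemma}\label{lem:cell}
Suppose that $N_x\le2L$. Then $|U_x-c_x|\le a$, and $|U^j-c_x|\le3a/2$ for every $j$ with $x_j=x$. If moreover $|T_x|\le10\sqrt L$, then every such $j$ satisfies
\begin{equation}\label{eq:leak}
a/2\le y_j(U^j-c_x)\le3a/2.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that the examples of the cell entered the bag independently with probability $1/2$. Since $(1+e^{2\mathrm iay})/2=e^{\mathrm iay}\cos a$, the value of $U_x$ would be $c_x$, and that of $U^j$ would be
\[
-\sin(aT_x-ay_j)(\cos a)^{N_x-1}=c_x+y_j\cos(aT_x)\sin(a)(\cos a)^{N_x-1}.
\]
The coefficient of $y_j$ has absolute value at most $a$. It is at least $0.8a$ when $|T_x|\le10\sqrt L$, because then $|aT_x|\le1/2$, while $(\cos a)^{N_x}\ge1-La^2\ge0.99$.

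In fact, the inclusion indicators are draws without replacement from an urn with $m/2$ ones among $m$ balls, or among $m-1$ balls under $P^j$. By Lemma~\ref{lem:urn} of the appendix, passing to independent draws changes the expectations by $O(L/m)$. Changing their success probability from $m/(2m-2)$ to $1/2$ also costs $O(L/m)$. Finally, $L/m\le4/L$, so these errors total less than $a/100$ when $L_0$ is large.
\end{proof}

Call a cell \emph{normal} if $L/2\le N_x\le2L$. By Chebyshev's inequality, a cell fails to be normal with probability $O(1/L)$.

\begin{lemma}\label{lem:smallball}
For $N\in[L/2,2L]$ and $u\ge a$, we have $\Pr(|c_x|\le u\mid N_x=N)\lesssim u$.
\end{lemma}

\begin{proof}
We may assume that $u\le1/2$. If $|c_x|\le u$, then $|aT_x-l\pi|\le2u$ for some integer $l$. For each $l$, at most $5u/a$ values $t$ of $T_x$ satisfy this, and they have $|t|\ge|l|\pi/(2a)$. By Lemma~\ref{lem:binomial} of the appendix, each has probability $O(L^{-1/2}e^{-l^2})$. Sum over $l$ and use $a\sqrt L=1/20$.
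\end{proof}

\subsection{Two Derivatives Are Necessary}

\begin{theorem}\label{thm:lowerholder}
Let $s\in[1,2]$, $K\ge1$ and $m\ge CK$. There exist $D$, $\Rcal$, $P$ and $\phi\in\Lcal_s$ such that, with probability at least $1/2$, some balanced posterior with $\KL(Q\|P)\le K$ satisfies
\[
R_D^\phi(Q)-R_\oob^\phi(Q)\ge c\,(K/m)^{s/4}.
\]
If $K=1$, this posterior can be chosen aligned.
\end{theorem}

\begin{proof}
Take $d=\lfloor\sqrt{Km}\rfloor$, so that $\sqrt{m/K}\le L\le2\sqrt{m/K}$ and $a\ge c(K/m)^{1/4}$. The loss
\[
\phi(u)=-\tfrac12(a/4)^s\sin(4u/a)
\]
belongs to $\Lcal_s$. It is odd and the labels are independent of the inputs, so $R_D^\phi(Q)=0$ for every $Q$.

For each cell, choose $|v_x|\le\pi a$ such that $c_x+v_x$ is a multiple of $2\pi a$. Then $\|v\|_2^2\le\pi^2m/(400L^2)\le K/4$. Let $Q$ be given by Lemma~\ref{lem:shift}. Whenever \eqref{eq:leak} holds, $4\widehat M_Q(j)/a$ lies in $[1/2,3/2]$ modulo $2\pi$, and its sine is at least $0.47$.

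For a fixed $j$, we have $\E\,T_{x_j}^2=\E N_{x_j}\le L+1$ and $\Pr(N_{x_j}>2L)=O(1/L)$. Thus \eqref{eq:leak} fails with probability at most $1/100+O(1/L)\le1/50$. By Markov's inequality, with probability at least $4/5$ it holds for at least $90\%$ of the examples. In that case
\[
R_\oob^\phi(Q)\le-\tfrac12(a/4)^s(0.9\cdot0.47-0.1)\le-c\,(K/m)^{s/4}.\qedhere
\]
\end{proof}

\subsection{The Exponent $1/5$ Is Optimal}

The loss of Theorem~\ref{thm:lowerholder} depends on $m$ and $K$. The next result concerns the ordinary zero-one loss.

\begin{theorem}\label{thm:lowerzero}
Let $K\ge1$, $m\ge CK$ and $\theta=(K/m)^{1/5}$. There exist $D$, $\Rcal$ and $P$ such that, with probability at least $1/2$, some balanced posterior with $\KL(Q\|P)\le K$ satisfies
\[
\rho_D(\theta)\le C\theta,\qquad R_D(B_Q)\ge\frac12,\qquad
\Pr_J\big(\widehat M_Q(J)\le c\theta\big)\le\frac12-c\theta.
\]
If $K=1$, this posterior can be chosen aligned.
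\end{theorem}

\begin{proof}
We fix absolute constants $C_1,C_2,C_3\ge1$, in this order. Take $d=\lfloor m\theta^2/C_3\rfloor$, so that $C_3\theta^{-2}\le L\le2C_3\theta^{-2}$. When $m/K$ is large, $L$ and $d/\sqrt L$ are large, and $L\le2\sqrt m$. Every vote has risk at least $1/2$, because the labels are independent of the inputs.

\smallskip\noindent\emph{Step 1: the unshifted vote.}
Call an example \emph{bad} if its out-of-bag margin is at most $a/10$. Call a cell \emph{exceptional} if it is not normal or if $|c_x|\le2a$. Consider a cell that is not exceptional and has $v_x=0$. By Lemma~\ref{lem:cell}, its examples with label $\sgn(c_x)$ have out-of-bag margin at least $a/8$. Hence any cell with $v_x=0$ has at most $N_x/2+e_x$ bad examples, where
\[
e_x=|T_x|/2+N_x\one\{x\text{ is exceptional}\}.
\]
We have $\E|T_x|\le\sqrt L$. The Cauchy--Schwarz inequality gives $\E[N_x\one\{x\text{ is not normal}\}]\lesssim\sqrt L$. By Lemma~\ref{lem:smallball}, the case of a normal exceptional cell contributes $O(La)=O(\sqrt L)$. So we can choose $C_1$, independently of $L$, such that $\sum_xe_x\le C_1m/\sqrt L$ with probability at least $0.9$.

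\smallskip\noindent\emph{Step 2: shifting a few cells.}
Let $f=\lceil8C_1d/\sqrt L\rceil$. With probability $1-O(1/L)$, at least half of the cells are normal. Given the inputs, the sums $T_x$ are independent. By Lemma~\ref{lem:binomial}, each normal cell has $|T_x|\le C_2$ with probability at least $cC_2/\sqrt L$. Choose $C_2$ so that the conditional expected number of such cells is at least $2f$. By Chebyshev's inequality, with overall probability at least $0.9$ there are at least $f$ of them.

Select $f$ of these cells. Put $v_x=-c_x$ on them and $v_x=0$ elsewhere. Since $|c_x|\le aC_2$ on the selected cells,
\[
\|v\|_2^2\le fa^2C_2^2\le C_1C_2^2\,m/L^{5/2}\le C_1C_2^2C_3^{-5/2}K.
\]
Choose $C_3$ so that this is at most $K/4$, and let $Q$ be given by Lemma~\ref{lem:shift}.

By \eqref{eq:leak}, all examples of a selected cell have out-of-bag margin at least $a/8$. Each selected cell thus saves at least $N_x/2\ge L/4$ in the count of Step~1. The number of bad examples is at most
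\[
\frac m2+\frac{C_1m}{\sqrt L}-\frac{fL}4\le m\Big(\frac12-\frac{C_1}{\sqrt L}\Big).
\]
Both $a$ and $1/\sqrt L$ have order $\theta$, which proves the last claim.

\smallskip\noindent\emph{Step 3: the mass near zero.}
In a normal cell, $|U_x+v_x-c_x|\le(C_2+1)a\lesssim\theta$. Inequality~\eqref{eq:peetre}, with $t=\theta$, gives
\[
\rho_D(\theta)\lesssim\frac1d\sum_x\big[\one\{x\text{ is not normal}\}+\one\{x\text{ is normal}\}\,W_\theta(c_x)\big].
\]
By Lemma~\ref{lem:smallball}, the expectation of the right side is at most a constant times
\[
\frac1L+\int_0^\infty\max\{u,a\}\,|W_\theta'(u)|\,du\lesssim\theta.
\]
So $\rho_D(\theta)\le C\theta$ outside a further event of probability $0.1$. The three events hold together with probability at least $0.7$.
\end{proof}

For fixed voters, the margin bound says that the risk exceeds the fraction of training margins below $\gamma$ by at most $O(\sqrt{K\ln m/(\gamma^2m)})$ \citep{schapire98,langford01}. At $K=1$ and $\gamma=c\theta$, this allowance is $O(m^{-3/10}\sqrt{\ln m})$. Theorem~\ref{thm:lowerzero} exhibits an excess of order $m^{-1/5}$. The margin bound is therefore false for out-of-bag margins, even for aligned posteriors and with any additional logarithmic factors.

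\section{The \Cbound{} and MinCq with Bagged Voters}\label{sec:mincq}

In this section, the voters are self-complemented.

\subsection{An Out-of-Bag \Cbound{} without KL}

Let $\mu_1,\mu_2$ be the first two moments of $M_Q(z)$, and let $\hat\mu_1,\hat\mu_2$ be those of $\widehat M_Q(J)$. The \Cbound{} states that $R_D(B_Q)\le1-\mu_1^2/\mu_2$ whenever $\mu_1>0$ \citep{germain15}. For these two moments, the logarithms of PAC-Bound~\ref{pb:smooth} can be avoided. It suffices to combine alignment with the intersections of out-of-bag sets used by \citet{lorenzen19} and \citet{masegosa20}.

\begin{pacbound}\label{pb:c}
Let $\varepsilon=\sqrt{2\ln(4/\delta)/n}$. With probability at least $1-\delta$, all aligned posteriors satisfy
\[
R_D(B_Q)\le1-\frac{(\hat\mu_1-\varepsilon)_+^2}{\hat\mu_2+\frac{3m}{2n}\,\varepsilon}.
\]
\end{pacbound}

\begin{proof}
For voters with margins $F,F'$ and out-of-bag sets $O,O'$, put
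\[
Z_1=\frac1n\sum_{j\in O}\big(F(z_j)-\E_DF\big),\qquad
Z_2=\frac m{n^2}\sum_{j\in O\cap O'}\big(F(z_j)F'(z_j)-\E_D[FF']\big),
\]
and $Z_3=m|O\cap O'|/n^2-1$. Since $Q$ is balanced,
\[
\hat\mu_1-\mu_1=\E_QZ_1,\qquad \hat\mu_2-\mu_2=\E_{Q\times Q}\big[Z_2+Z_3\,\E_D[FF']\big].
\]
Complementing a voter does not change $|Z_1|$, $|Z_2|$ or $|Z_3|$. Their expectations are thus the same under $Q$ as under $P$.

For fixed names of voters, Hoeffding's lemma gives $\E_Se^{t|Z_1|}\le2e^{t^2/(2n)}$, and the same bound for $(n/m)Z_2$. By Jensen's and Markov's inequalities, each of $\E_P|Z_1|\le\varepsilon$ and $\E_{P\times P}|Z_2|\le m\varepsilon/n$ fails with probability at most $\delta/2$. The hypergeometric variable $|O\cap O'|$ has mean $n^2/m$ and variance at most $n/4$, so $\E_{P\times P}|Z_3|\le m\varepsilon/(2n)$. The \Cbound{} gives the result.
\end{proof}

\subsection{Learning the Weights of a Finite Ensemble}

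In practice, one trains $\nu$ voters $(O_t,\omega_t)$ drawn independently from $P$, with margins $F_1,\dots,F_\nu$. For weights $v\in[-1,1]^\nu$, define
\[
M_v(z)=\frac1\nu\sum_{t=1}^\nu v_tF_t(z),\qquad
\widehat M_v(j)=\frac m{n\nu}\sum_{t:\,j\in O_t}v_tF_t(z_j).
\]
Define $R_D^\phi(v)$ and $R_\oob^\phi(v)$ from these margins, with $j$ uniform on $[m]$.

\begin{theorem}\label{thm:finite}
Let $\phi\in\Lcal_2$. With probability at least $1-\delta$ over the sample and the voters, all $v\in[-1,1]^\nu$ satisfy
\[
\big|R_D^\phi(v)-R_\oob^\phi(v)\big|\le C\sqrt{\ln\frac e\delta}\,\Big(\frac{(\ln n)^{5/2}}{\sqrt n}+\sqrt{\frac m{n\nu}}\Big).
\]
\end{theorem}

\begin{proof}
Fix $S$. In the Hilbert space $L^2(D)\oplus L^2([m])$, with the uniform probability on $[m]$, represent a voter by
\[
\Phi=\Big(F,\ \big(\tfrac mn\one\{j\in O\}F(z_j)\big)_{j\in[m]}\Big).
\]
Its norm is at most $\beta=\sqrt{1+m/n}$. The compact convex set $\mathcal Z=\{\E_P[w\Phi]:|w|\le1\}$ consists of the pairs $(M_Q,\widehat M_Q)$ with $Q$ aligned. Comparing support functions,
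\[
\max_v\ \mathrm{dist}\big((M_v,\widehat M_v),\mathcal Z\big)
=\sup_{\|\xi\|\le1}\Big[\frac1\nu\sum_{t=1}^\nu|\langle\xi,\Phi_t\rangle|-\E_P|\langle\xi,\Phi\rangle|\Big].
\]
By symmetrization and the contraction principle, the right side has expectation at most $2\E\|\nu^{-1}\sum_t\epsilon_t\Phi_t\|\le2\beta/\sqrt\nu$, where the $\epsilon_t$ are independent uniform signs. Changing one voter changes it by at most $\beta/\nu$. By McDiarmid's inequality, it is $O(\beta\sqrt{\ln(e/\delta)/\nu})$ with probability at least $1-\delta/2$. Since $\phi$ is $1$-Lipschitz, both risks of $v$ are within this distance of those of one aligned posterior. We conclude with PAC-Bound~\ref{pb:smooth}.
\end{proof}

Suppose that $m/n$ is bounded and $\nu\ge m$. Minimizing a smooth out-of-bag loss over $v$ then gives a true loss within $\widetilde O(m^{-1/2})$ of the best weights for the same voters. For a convex loss, this is a convex program. The analogue of MinCq minimizes the second moment of $\widehat M_v$ with its first moment fixed, and remains a quadratic program. Since $|\widehat M_v|\le m/n$, Theorem~\ref{thm:finite} applies to both moments after rescaling.

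\section{Conclusion}

We have determined the accuracy of the out-of-bag risk when the voters and their weights are learned on the same examples. For smooth losses, reusing the data costs at most logarithmic factors, whatever algorithm trains the voters. For Lipschitz losses and for the zero-one loss, it changes the exponent of the rate, to $1/4$ and $1/5$ respectively.

Some questions remain open. We have not shown that the logarithms in PAC-Bound~\ref{pb:smooth} are necessary, nor the factor $\Lambda$ for unbalanced posteriors. The lower bounds are proved for half-samples, and they concern the out-of-bag estimate rather than every possible estimate. Finally, the constants in PAC-Bounds~\ref{pb:lip} to~\ref{pb:smooth} are not optimized, and we make no claim about their numerical value on small data sets.

\appendix
\section{Auxiliary Mathematical Results}

The first three lemmas are classical.

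\begin{lemma}[Change of measure]\label{lem:change}
For distributions $P,Q$ on a finite set and any function $g$, we have $\E_Q\,g\le\KL(Q\|P)+\ln\E_P\,e^g$.
\end{lemma}

\begin{lemma}[\citealp{diaconis80}]\label{lem:urn}
Draw $k$ balls from an urn containing $N$ balls of two colors. The laws of the sequence of colors, with and without replacement, are at total variation distance $O(k/N)$.
\end{lemma}

\begin{lemma}[Local binomial estimates]\label{lem:binomial}
Let $T$ be a sum of $N\ge1$ independent uniform signs. Then $\Pr(T=t)\le CN^{-1/2}e^{-t^2/(4N)}$ for all $t$. Moreover, $\Pr(T=t)\ge cN^{-1/2}$ if $|t|\le\sqrt N$ and $t$ has the parity of $N$.
\end{lemma}

The next lemma is a special case of an entropy inequality of \citet{cryan21}. We include a direct proof.

\begin{lemma}\label{lem:han}
Let $O$ be a random $n$-subset of $[m]$ with any law, and let $J_1,\dots,J_n$ be a uniformly random ordering of it. For $0\le b\le n$,
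\[
\KL\big(\mathrm{law}(J_1,\dots,J_b)\,\|\,\mathrm{uniform}\big)\le\frac bn\,\KL\big(\mathrm{law}(O)\,\|\,\mathrm{uniform}\big),
\]
where the first uniform law is on $b$-tuples of distinct indices.
\end{lemma}

\begin{proof}
Let $d_k$ be the divergence of the law of $J_k$, given $J_1,\dots,J_{k-1}$, from the uniform law on the $N=m-k+1$ remaining indices. By the chain rule, the two divergences in the statement are $\sum_{k\le b}\E d_k$ and $\sum_{k\le n}\E d_k$. It suffices to show that $\E d_k$ is nondecreasing.

Condition on $J_1,\dots,J_{k-1}$, with $k<n$. Then $J_k$ and $J_{k+1}$ have a common marginal $p$. The divergence of the pair from a uniform pair of distinct indices is $d_k+\E d_{k+1}$. Apply Lemma~\ref{lem:change} to $g(j,j')=\ln(N^2p_jp_{j'})$, allowing the value $-\infty$. This gives
\[
d_k+\E d_{k+1}\ge2d_k-\ln\frac{N(1-\sum_jp_j^2)}{N-1}\ge2d_k,
\]
because $\sum_jp_j^2\ge1/N$.
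\end{proof}

The last lemma follows the symmetrization approach of \citet{panchenko03}.

\begin{lemma}\label{lem:selfnorm}
Let $X_1,\dots,X_b$ be bounded i.i.d.\ variables. Put $g=\E X_1-\frac1b\sum_jX_j$ and $v=\E X_1^2+\frac1b\sum_jX_j^2$. With the convention $0/0=0$, we have $\E\exp(bg^2/(8v))\le\sqrt2$.
\end{lemma}

\begin{proof}
Let $X'_j$ be independent copies, $d_j=X'_j-X_j$, and $\zeta=\sum_jd_j/(\sum_jd_j^2)^{1/2}$. The $d_j$ are independent and symmetric, so $\E e^{t\zeta}\le e^{t^2/2}$ for all $t$. With an independent standard normal variable $G$,
\[
\E e^{\zeta^2/4}=\E e^{G\zeta/\sqrt2}\le\E e^{G^2/4}=\sqrt2.
\]
Let $\E'$ denote expectation over the copies. We have $\E'\sum_jd_j=bg$ and $\E'\sum_jd_j^2\le2bv$. The Cauchy--Schwarz inequality thus gives $bg^2/(2v)\le\E'\zeta^2$, and Jensen's inequality completes the proof.
\end{proof}

\end{document}
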